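\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cT}{\mathcal{C}}
\newcommand{\val}{\mathsf{val}}

\begin{document}

\title{A Short Proof of the Redundancy Bound for\\ Grammar-Based Tree Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hucke and Lohrey bounded the worst-case redundancy of their grammar-based code for binary trees in terms of the compression ratio, assuming that this ratio tends to zero and that the source has the strong domination property. We give a short proof of their theorem, for the same code and under the same assumptions. It multiplies one inequality per grammar rule and uses neither derivation trees nor entropy inequalities. We also give a direct construction of a linear-time compressor that yields their rate $O(\log\log i/\log i)$ for leaf-centric and depth-centric sources with the strong domination property.
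\end{abstract}

\section{Introduction}

A lossless code is universal for a class of sources if, for each source in the class, the code length exceeds the self-information by an amount that is negligible compared with the size of the input. Kieffer and Yang \cite{KiYa00} obtained such codes for finite-state string sources from grammars: the input is replaced by a small context-free grammar that generates nothing else, and the grammar is written in binary. Zhang, Yang, and Kieffer \cite{ZYK14} carried this idea over to binary trees. Their grammar is the minimal directed acyclic graph (DAG) of the tree, and their average redundancy tends to zero if the source has a domination property and the DAG is small on average.

Hucke and Lohrey \cite{HL17} replaced DAGs by \emph{tree straight-line programs} (TSLPs); see \cite{GHLS19} for the journal version. Their main theorem \cite[Theorem~2]{HL17} concerns sources with the \emph{strong domination property}, which says that the probabilities are bounded by a submultiplicative function $\lambda$ of polynomially bounded total mass in each size. For such sources, every compressor that produces normal form TSLPs with compression ratio at most $\gamma$, where $\gamma$ decreases to zero, gives a code of worst-case redundancy $O(\gamma\log(1/\gamma))$. The code was later extended to labelled trees and compared with higher-order empirical entropy \cite{HLS19}. Munro, Nicholson, Seelbach Benkner, and Wild \cite{MNSW21} proved universality of a different code for many families of sources, by comparing a Huffman code for small pieces of the tree with a code tailored to the source. Their analysis concerns one particular decomposition of the tree and does not cover arbitrary grammars.

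The proof in \cite{HL17}, which builds on \cite{KiYa00,ZYK14}, first bounds the code length by an empirical entropy. It then prunes the derivation tree of the grammar to cut the input into pieces, and shows that these pieces have the right empirical distribution. Next, $\lambda$ is normalized size by size to a probability distribution and Shannon's inequality is applied. The resulting error is estimated with Jensen's inequality and the monotonicity of $y\log(1/y)$ near zero.

We replace these steps by a single counting lemma (Lemma~\ref{lem-main}). The main part of a code word is the index of a certain word $\omega$ among its rearrangements, where $\omega$ consists of the right-hand sides of the grammar with one copy of each non-start nonterminal deleted. Two observations suffice to bound the number of rearrangements.
\begin{itemize}
\item If a context is weighted by its \emph{operator norm}, then every nonterminal weighs at most as much as its right-hand side. In the product of these inequalities one copy of each non-start nonterminal cancels. Hence $\omega$ weighs at least as much as the input tree.
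\item Multiplying $\lambda(u)$ by $z^{|u|}$, where $0<z<1$, preserves submultiplicativity and makes the total weight finite. Hence only few words can be as heavy as $\omega$.
\end{itemize}
The choice $z=1-\gamma$ then gives the theorem (Theorem~\ref{thm-main}).

The code, the theorem, and the idea of comparing the weight of the tree with a product over the letters of $\omega$ are from \cite{HL17} and its predecessors. Counting rearrangements by their total weight is the usual argument for the size of a type class \cite[Theorem~11.1.3]{CoTh06}. The factor $z^{|u|}$ is the device behind Chernoff bounds, and a geometric distribution plays a related role in the analysis of LZ78 \cite[Section~13.5]{CoTh06}. Our contribution is the cancellation argument with operator norms and its combination with these two standard tools.

To obtain the rate $O(\log\log i/\log i)$ for leaf-centric and depth-centric sources with the strong domination property \cite[Corollary~3]{HL17}, Hucke and Lohrey quote from \cite{GHJLN17} a linear-time compressor with ratio $O(1/\log n)$. The main theorem does not depend on this result. For completeness we prove it in Section~\ref{sec-compressor}, quoting only the linear-time computation of minimal DAGs. We do not revisit the results of \cite{HL17} on DAG-based codes or on particular classes of sources.

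\section{Preliminaries}

This section recalls the setting of \cite{HL17}. Logarithms are to base $2$, and $0\in\N$.

\subsection{Trees and tree sources}

Let $\T$ be the set of \emph{binary trees}, written as terms over a binary symbol $f$ and a constant $a$. Replacing exactly one leaf of a tree by the symbol $x$ gives a \emph{context}; the set of contexts is $\cT$. For $s\in\cT$ and $u\in\T\cup\cT$, the result of substituting $u$ for $x$ in $s$ is $s(u)$. The \emph{size} $|u|$ counts the occurrences of $a$ in $u$. It is additive: $|f(u,v)|=|u|+|v|$ and $|s(u)|=|s|+|u|$. We write $\T_n$ and $\cT_n$ for the trees and contexts of size $n$. Only $x$ has size $0$.

A \emph{tree source} $\mathcal S=((\F_i)_{i\in\N},P)$ consists of a partition of $\T$ into finite non-empty sets $\F_i$ and a function $P:\T\to[0,1]$ that sums to $1$ on each $\F_i$. It is \emph{leaf-centric} if $\F_i=\T_{i+1}$ for all $i$, and \emph{depth-centric} if $\F_i$ is the set of trees of depth $i$ for all $i$ (the tree $a$ has depth $0$). The \emph{worst-case redundancy} of a prefix-free code $E:\T\to\{0,1\}^*$ is
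\[
R(E,\mathcal S,i)=\max_{t\in\F_i,\;P(t)>0}\frac{|E(t)|+\log P(t)}{|t|}.
\]

\subsection{Tree straight-line programs in normal form}

We consider grammars $\G$ with nonterminals $V=\{A_0,\dots,A_{k-1}\}$, divided into tree nonterminals $V_0$, including $A_0$, and context nonterminals $V_1$. Each $A\in V$ has exactly one rule, of one of the following types, where $A',A''\in V_1$ and $\alpha\in V_0\cup\{a\}$:
\[
\begin{array}{c|c|l|l|l}
\text{type} & A\text{ in} & \text{rule} & \rho(A) & \val(A)\\ \hline
0 & V_0 & A\to A'(\alpha) & A'\alpha & \val(A')(\val(\alpha))\\
1 & V_1 & A\to A'(A''(x)) & A'A'' & \val(A')(\val(A''))\\
2 & V_1 & A\to f(\alpha,x) & \alpha & f(\val(\alpha),x)\\
3 & V_1 & A\to f(x,\alpha) & \alpha & f(x,\val(\alpha))
\end{array}
\]
The relation ``occurs in the right-hand side of'' must be acyclic. The last column, with $\val(a)=a$, then assigns a tree to each symbol of $V_0\cup\{a\}$ and a context to each symbol of $V_1$. We call $\G$ a \emph{TSLP in normal form} for the tree $\val(A_0)$ if:
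\begin{enumerate}
\item[(N1)] The word $\rho_\G=\rho(A_0)\cdots\rho(A_{k-1})$ can be written as $A_1u_1\cdots A_{k-1}u_{k-1}$ with $u_j\in\{a,A_1,\dots,A_j\}^*$.
\item[(N2)] Different nonterminals have different values.
\end{enumerate}
Put $|\G|=|\rho_\G|$ and $\omega_\G=u_1\cdots u_{k-1}$. By induction along the rules, the value of every nonterminal contains an $f$. So by (N2), \emph{the symbols of $V\cup\{a\}$ have pairwise different values, all of positive size.} The tree $a$ is represented by a special grammar $\G_a$ of size $1$ with the rule $A_0\to a$.

A \emph{grammar-based tree compressor} $\psi$ computes from each tree $t$ a TSLP $\G_t$ in normal form for $t$. Its \emph{compression ratio} is $\gamma_\psi(n)=\max_{t\in\T_n}|\G_t|/n$.

\section{Tree compression with TSLPs}

We describe the code, prove the redundancy bound, and finally construct a compressor to which the bound applies.

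\subsection{Binary coding of TSLPs}

Let $\G\ne\G_a$ be in normal form, with $k$ nonterminals and size $m$. Let $S_\G$ be the set of words obtained by rearranging the letters of $\omega_\G$. The code word from \cite{HL17} is $B(\G)=w_0w_1w_2w_3w_4$, where
\begin{itemize}
\item $w_0=0^{k-1}1$,
\item $w_1$ lists the types of $A_0,\dots,A_{k-1}$, with two bits each,
\item $w_2=10^{|u_1|}\cdots10^{|u_{k-1}|}$,
\item $w_3=0^{e_1}1\cdots0^{e_{k-1}}1$, where $A_j$ occurs $e_j$ times in $\omega_\G$, and
\item $w_4$ is the lexicographic index of $\omega_\G$ in $S_\G$, counted from $0$ and written with $\lceil\log|S_\G|\rceil$ bits.
\end{itemize}
These code words begin with $0$ because $k\ge2$, and we put $B(\G_a)=1$.

A decoder reading from left to right learns $k$ from $w_0$, and the types, hence $m$, from $w_1$. The word $w_2$ has length $m$, and $w_3$ ends with its $(k-1)$-th $1$. Together they determine $S_\G$ and thus the length of $w_4$. Then $w_4$ gives $\omega_\G$, the word $w_2$ turns it into $\rho_\G$, and the types give the rules. Hence $E_\psi(t)=B(\G_t)$ is a prefix-free code for every compressor $\psi$. Since $k\le m$ and $|w_3|\le m$, adding up the five lengths gives
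\begin{equation}\label{eq-length}
|B(\G)|\le 6|\G|+\log|S_\G| .
\end{equation}

\subsection{Universal source coding based on TSLPs}

A tree source $((\F_i)_{i\in\N},P)$ has the \emph{strong domination property} if some function $\lambda:\T\cup\cT\to\mathbb R_{>0}$ satisfies:
\begin{enumerate}[(i)]
\item $P(t)\le\lambda(t)$ for $t\in\T$;
\item $\lambda(f(u,v))\le\lambda(u)\lambda(v)$ for $u,v\in\T$;
\item $\lambda(s(u))\le\lambda(s)\lambda(u)$ for $s\in\cT$ and $u\in\T$;
\item $\sum_{u\in\T_j\cup\cT_j}\lambda(u)\le c_1j^{c_2}$ for all $j\ge1$, with constants $c_1,c_2$.
\end{enumerate}
For $0<z<1$ let
\[
\Lambda(z)=\sum_{u\in\T\cup\cT,\;u\neq x}\lambda(u)\,z^{|u|}.
\]
Condition (iii) says nothing about the composition of two contexts. This is why the next proof passes to operator norms.

\begin{lemma}\label{lem-main}
Let $\lambda:\T\cup\cT\to\mathbb R_{>0}$ satisfy (ii) and (iii), and let $\G$ be a TSLP in normal form for a tree $t$ of size $n\ge2$. For all $0<z<1$,
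\[
|S_\G|\cdot\lambda(t)\,z^n\le\Lambda(z)^{|\omega_\G|}.
\]
\end{lemma}

\begin{proof}
For trees $u$ and contexts $s$ define
\[
\|u\|=\lambda(u)z^{|u|},\qquad \|s\|=\sup_{v\in\T}\frac{\|s(v)\|}{\|v\|}.
\]
By (iii), $0<\|s\|\le\lambda(s)z^{|s|}$. For contexts $s,s'$ and a tree $u$ we have
\[
\|s(u)\|\le\|s\|\,\|u\|,\qquad
\|s(s')\|\le\|s\|\,\|s'\|,\qquad
\|f(u,x)\|,\ \|f(x,u)\|\le\|u\|.
\]
The first inequality holds by definition, the second follows by applying the first twice to $s(s'(v))$, and the third follows from (ii).

Give each symbol $\alpha\in V\cup\{a\}$ the weight $W(\alpha)=\|\val(\alpha)\|$, and give each word the product of the weights of its letters. The inequalities above say that $W(A)\le W(\rho(A))$ for every $A\in V$. Multiplying over all $A$ and using (N1), we get
\[
W(A_0)W(A_1)\cdots W(A_{k-1})\le W(\rho_\G)=W(A_1)\cdots W(A_{k-1})\,W(\omega_\G).
\]
After cancelling, $\lambda(t)z^n=W(A_0)\le W(\omega_\G)$. All words in $S_\G$ have weight $W(\omega_\G)$ and length $\ell=|\omega_\G|$. Therefore
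\[
|S_\G|\cdot\lambda(t)z^n\le\sum_{w\in(V\cup\{a\})^\ell}W(w)
=\Big(\sum_{\alpha\in V\cup\{a\}}\|\val(\alpha)\|\Big)^{\ell}\le\Lambda(z)^\ell,
\]
where the last step uses that the values $\val(\alpha)$ are pairwise different and of positive size.
\end{proof}

\begin{example}
Take the rules $A_0\to A_1(A_2)$, $A_1\to A_3(A_3(x))$, $A_2\to A_3(a)$ and $A_3\to f(a,x)$. The product of the four inequalities is
\[
W(A_0A_1A_2A_3)\le W(A_1A_2\;A_3A_3\;A_3a\;a).
\]
It cancels to $W(A_0)\le W(A_3A_3aa)$, and $A_3A_3aa$ is indeed $\omega_\G$.
\end{example}

We can now prove \cite[Theorem~2]{HL17}.

\begin{theorem}\label{thm-main}
Let $\mathcal S=((\F_i)_{i\in\N},P)$ be a tree source with the strong domination property for which $n_i=\min\{|t|\mid t\in\F_i\}$ is strictly increasing. Let $\psi$ be a grammar-based tree compressor with $\gamma_\psi\le\gamma$, where $\gamma$ decreases monotonically to $0$. Then, as $i\to\infty$,
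\[
R(E_\psi,\mathcal S,i)\le O\big(\gamma(n_i)\log(1/\gamma(n_i))\big).
\]
\end{theorem}

\begin{proof}
Let $i$ be so large that $n_i\ge2$ and $\varepsilon:=\gamma(n_i)\le1/2$. Note that $\varepsilon>0$, and put $z=1-\varepsilon$. We may assume $c_1\ge1$ and $c_2\in\N$. By (iv) and the $c_2$-th derivative of the geometric series,
\[
\Lambda(z)\le c_1\sum_{j\ge0}(j+1)\cdots(j+c_2)\,z^j=\frac{c_1\,c_2!}{\varepsilon^{c_2+1}}=:L,
\]
and $L\ge1$. Let $t\in\F_i$ with $P(t)>0$ and $n=|t|$. Then $|\omega_{\G_t}|\le|\G_t|\le\gamma(n)\,n\le\varepsilon n$, so (i) and Lemma~\ref{lem-main} give $|S_{\G_t}|\,P(t)\le z^{-n}L^{\varepsilon n}$. With \eqref{eq-length} we obtain
\[
\frac{|E_\psi(t)|+\log P(t)}{n}\le6\varepsilon+\log\frac1{1-\varepsilon}+\varepsilon\log L .
\]
The middle term is at most $2\varepsilon$ because $\varepsilon\le1/2$. Thus
\[
R(E_\psi,\mathcal S,i)\le(c_2+1)\,\varepsilon\log(1/\varepsilon)+\big(8+\log(c_1\,c_2!)\big)\,\varepsilon=O(\varepsilon\log(1/\varepsilon)).\qedhere
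\]
\end{proof}

\subsection{A linear-time compressor}\label{sec-compressor}

The next theorem is due to Ganardi, Hucke, Je\.z, Lohrey, and Noeth \cite{GHJLN17}; we state it in the form used in \cite{HL17}. Our proof cuts the tree at the critical nodes known from the tree contraction method of Gazit, Miller, and Teng \cite{GMT88}. Sharing the pieces of logarithmic size and computing the grammar as the minimal DAG of its derivation tree are ideas from \cite{GHJLN17}.

Time is measured on a RAM with words of $O(\log n)$ bits. We use the fact that the \emph{minimal DAG} of an ordered tree over a fixed ranked alphabet, obtained by merging all nodes that root equal subtrees, can be computed in linear time \cite{DST80}.

\begin{theorem}\label{thm-compressor}
Some grammar-based tree compressor $\psi$ runs in linear time and has $\gamma_\psi(n)=O(1/\log n)$.
\end{theorem}

\begin{proof}
Let $|t|=n\ge2$ and $b=\max\{2,\lfloor(\log n)/8\rfloor\}$. Call a tree or context \emph{large} if its size is at least $b$, and \emph{small} otherwise. The \emph{level} of a tree $u$ is $h(u)=\lfloor|u|/b\rfloor$. A large tree $u$ has no room for two disjoint subtrees of level $h(u)$, so it has a unique smallest subtree $u^*$ of this level. Writing $u=s(u^*)$ and $u^*=f(v_1,v_2)$, we have
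\begin{equation}\label{eq-core}
|s|<b,\qquad h(v_1),h(v_2)<h(u),\qquad h(v_1)+h(v_2)\le h(u).
\end{equation}

\emph{The grammar.} Take a nonterminal $[u]$ for each tree or context $u\notin\{a,x\}$, and let $[a]=a$. The rules are:
\begin{itemize}
\item $[u]\to[s]([u^*])$ for a large tree $u=s(u^*)$ with $s\ne x$;
\item $[u]\to[f(v_1,x)]([v_2])$ for every other tree $u=f(v_1,v_2)$;
\item $[f(v,x)]\to f([v],x)$ and $[f(x,v)]\to f(x,[v])$ for trees $v$;
\item $[s]\to[s_1]([s_2](x))$ for every other context $s$, where $s=s_1(s_2)$ and $x$ is a child of the root in $s_1$.
\end{itemize}
Each term named on the right has fewer symbols from $\{f,a\}$ than the term on the left. So the rules are acyclic, and $\val([u])=u$ by induction. Let $\G_t$ consist of the nonterminals reachable from $A_0=[t]$, numbered in the order in which a left-to-right breadth-first search discovers them. The numbering gives (N1), and (N2) holds by construction.

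\emph{Size.} A small tree or context has fewer than $2b$ nodes and is determined by its preorder word over $\{f,a,x\}$. Hence at most $3^{2b}=O(\sqrt n)$ nonterminals have a small value. For a tree $u$, let $\nu(u)$ count the nonterminals with a large value that are reachable from $[u]$. If $u$ is small, then $\nu(u)=0$. If $u$ is large, then, in the notation of \eqref{eq-core},
\[
\nu(u)\le3+\nu(v_1)+\nu(v_2),
\]
where the $3$ accounts for $[u]$, $[u^*]$ and $[f(v_1,x)]$. It follows by induction that $\nu(u)\le6h(u)-3$ for large $u$. Indeed, $\nu(v_1)+\nu(v_2)\le6h(u)-6$ by the last inequality in \eqref{eq-core} if both $v_1$ and $v_2$ are large, and by the middle one otherwise. Thus $|\G_t|\le2(6n/b+3^{2b})=O(n/\log n)$.

\emph{Time.} Consider the derivation tree of $\G_t$: its root is $[t]$, and the children of a nonterminal $A$ are the letters of $\rho(A)$. It has $n$ leaves, hence $n-1$ binary nodes, and one unary node for each of the $n-1$ occurrences of $f$ in $t$. We build it top-down, storing a tree as a node of $t$ and a context as a pair of nodes (root and hole). Each step takes constant time once subtree sizes, preorder numbers and the positions of the subtrees $u^*$ have been computed in one traversal of $t$. Now label the inner nodes only by their rule types. Two nodes stand for the same symbol if and only if they root equal labelled subtrees, because the value determines the rule and the labelled subtree determines the value. So the minimal DAG of this tree, numbered by breadth-first search, is $\G_t$.
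\end{proof}

Leaf-centric and depth-centric sources both have $n_i=i+1$. Applying Theorem~\ref{thm-main} to the compressor of Theorem~\ref{thm-compressor}, with $\gamma(n)=c/\log(n+1)$ for a large enough constant $c$, gives \cite[Corollary~3]{HL17}:

\begin{corollary}\label{cor-rate}
There is a linear-time grammar-based tree compressor $\psi$ such that every leaf-centric or depth-centric source $\mathcal S$ with the strong domination property satisfies $R(E_\psi,\mathcal S,i)\le O(\log\log i/\log i)$.
\end{corollary}

\section{Future research}

Hucke and Lohrey asked whether the rate in Corollary~\ref{cor-rate} can be lowered to $O(1/\log i)$. We do not settle this question. In our proof the extra logarithmic factor enters at a single point, namely through the growth of $\Lambda(z)$ as $z\to1$. It would also be interesting to apply the cancellation argument to grammars for unranked trees or graphs.

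\begin{thebibliography}{10}

\bibitem{CoTh06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem{DST80}
P.~J. Downey, R.~Sethi, and R.~E. Tarjan.
Variations on the common subexpression problem.
\emph{Journal of the ACM}, 27(4):758--771, 1980.

\bibitem{GHJLN17}
M.~Ganardi, D.~Hucke, A.~Je\.z, M.~Lohrey, and E.~Noeth.
Constructing small tree grammars and small circuits for formulas.
\emph{Journal of Computer and System Sciences}, 86, 2017. arXiv:1407.4286.

\bibitem{GHLS19}
M.~Ganardi, D.~Hucke, M.~Lohrey, and L.~Seelbach Benkner.
Universal tree source coding using grammar-based compression.
\emph{IEEE Transactions on Information Theory}, 65(10), 2019.

\bibitem{GMT88}
H.~Gazit, G.~L. Miller, and S.-H. Teng.
Optimal tree contraction in the EREW model.
In \emph{Concurrent Computations}. Plenum Press, 1988.

\bibitem{HL17}
D.~Hucke and M.~Lohrey.
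Universal tree source coding using grammar-based compression.
arXiv:1701.08785, 2017.

\bibitem{HLS19}
D.~Hucke, M.~Lohrey, and L.~Seelbach Benkner.
Entropy bounds for grammar-based tree compressors.
arXiv:1901.03155, 2019.

\bibitem{KiYa00}
J.~C. Kieffer and E.-H. Yang.
Grammar-based codes: A new class of universal lossless source codes.
\emph{IEEE Transactions on Information Theory}, 46(3):737--754, 2000.

\bibitem{MNSW21}
J.~I. Munro, P.~K. Nicholson, L.~Seelbach Benkner, and S.~Wild.
Hypersuccinct trees -- new universal tree source codes for optimal compressed tree data structures and range minima.
arXiv:2104.13457, 2021.

\bibitem{ZYK14}
J.~Zhang, E.-H. Yang, and J.~C. Kieffer.
A universal grammar-based code for lossless compression of binary trees.
\emph{IEEE Transactions on Information Theory}, 60(3), 2014. arXiv:1304.7392.

\end{thebibliography}

\end{document}
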